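# IMPROVING ON THE RANDOM WALK METROPOLIS ALGORITHM BY RECODING ITS INPUTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The variance that can be removed by a control variate built from the random inputs of a Markov chain depends on how those inputs are turned into transitions. We recode the Random Walk Metropolis algorithm, without changing its law and without gradients, so that its accepted moves contract at the optimal rate, of order $1/d$. Each move requires $O(\log d)$ exact one-dimensional integrations. We assume a well-conditioned, strongly log-concave target whose potential has a Hessian that is Lipschitz in Frobenius norm, a large dimension $d$, and a step $\ell/\sqrt d$ with $\ell$ a small constant. Input control variates can then remove all of the asymptotic variance. An approximating target yields an explicit control variate for the mean, with a gain that does not deteriorate with $d$. If inputs are indexed by iterations rather than by accepted moves, no coding contracts in one step, even for the normal target. In that setting we show, for every fixed $\ell$ and without the Lipschitz condition, that a known gradient-based coding leaves only a fraction $O(d^{-1/2}\log d)$ of the variance for the mean.

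*Key words and phrases:* Common random numbers, contraction, control variates, high dimension, Metropolis algorithm.

## 1. Introduction

Let $\Pi$ be a distribution on $\mathbb R^d$ with density proportional to $e^{-V}$, and let $\gamma$ be the standard normal law. From a state $x$, the Random Walk Metropolis (RWM) algorithm draws $Z\sim\gamma$ and $U\sim\mathcal U(0,1)$. It moves to $x+hZ$ if $U\le w_x(Z)$, where
$$w_x(z)=\min\{1,e^{V(x)-V(x+hz)}\},$$
and stays at $x$ otherwise. We take $h=\ell/\sqrt d$, the scaling under which the acceptance rate does not degenerate (Roberts, Gelman and Gilks (1997)). The integral $\Pi(f)$ is estimated by the average $\hat\mu_0$ of $f$ along the chain. For a coordinate function, its asymptotic variance is of order $d$.

Atchadé and Perron (2005) write a Markov chain as $X_n=F(X_{n-1},\xi_n)$, with i.i.d. inputs $\xi_n$. They improve on $\hat\mu_0$ by subtracting the average of a centered function of the inputs. For the independence sampler they find the best function of the proposal. Their general theorem also covers the RWM algorithm, but it takes $F$ as given. The law of a chain does not determine $F$, and the gain depends on it. We call a choice of $F$ a *coding*, and we ask how much a good coding can achieve.

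What matters is whether two copies driven by the same inputs approach each other. If they do, the state is nearly a function of the recent inputs, and its fluctuations can be cancelled. The usual coding of the RWM algorithm does badly in this respect (Neal (2017), O'Leary (2021)). For the standard normal target, the scaling limit of Papp and Sherlock (2022) has a stable fixed point at which the squared distance between the copies is of order $d$. The cause is that one copy sometimes accepts when the other rejects.

Papp and Sherlock use the gradient of $V$ to align these decisions. They prove an ODE limit for the standard normal target and study elliptical normal targets asymptotically. Non-asymptotic coupling results for Metropolis chains mostly use proposals that already contract (Eberle (2014), Hairer, Stuart and Vollmer (2014)), or rejections that are rare (Bou-Rabee and Oberdörster (2023)). Neither feature is present here. We know of no earlier contracting coding of the RWM algorithm at the scale $h\asymp d^{-1/2}$, with or without gradients.

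Our main result constructs one. We index the inputs by accepted moves. After each acceptance, we pass the accepted increment through about $\log d$ maps that preserve its law. These maps erase the discontinuity created by the accept-reject decision. For smooth, well-conditioned, strongly log-concave targets, small $\ell$ and large $d$, the resulting coding contracts distances by the factor $1-c/d$ on a set of overwhelming probability, and copies synchronize from any two starting points. It follows that input control variates can make the asymptotic variance arbitrarily small. For Lipschitz functions, a memory of $O(d\log d)$ moves reduces it from order $d$ to any negative power of $d$. We also obtain a computable control variate from an approximating target.

Our second result concerns the original clock, with one input per iteration. There, one-step contraction is impossible for every coding, already for the normal target. Nevertheless, for every fixed $\ell$ and every well-conditioned, strongly log-concave target, the coding of Papp and Sherlock follows a Langevin scheme uniformly in time. This leaves only a fraction $O(d^{-1/2}\log d)$ of the variance for the mean.

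The main theorem has two limitations. The admissible $\ell$ does not depend on $d$, but it is small, and we do not reach the acceptance rate $0.234$. The coding also uses exact integrals along curves, and we do not analyze the cost of replacing them by quadrature.

Section 2 presents the contracting coding and its control variates. Section 3 treats the original clock. Section 4 contains the proofs.

## 2. Variance Reduction via a Contracting Coding

### 2.1. Recoding the accepted moves

We use the following assumptions, with constants $0<m\le1$ and $M\ge0$.

**(A1)** $V$ is $C^2$, has its minimum at $0$, and $mI\preceq\nabla^2V\preceq I$.

**(A2)** $\|\nabla^2V(x)-\nabla^2V(y)\|_F\le M|x-y|$ for all $x,y$, where $\|\cdot\|_F$ is the Frobenius norm.

Up to translation and scaling, (A1) says that $V$ is strongly convex with condition number at most $1/m$. Assumption (A2) is the strong Hessian Lipschitz condition of Chen and Gatmiry (2023). Under (A1) the shell
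$$S=\{x:\sqrt d/2\le|x|\le2\sqrt{d/m}\}$$
carries all but an exponentially small part of the mass of $\Pi$.

Put $a(x)=\gamma(w_x)$ and $\nu_x(dz)=w_x(z)\gamma(dz)/a(x)$. The RWM chain remains at $x$ for a geometric time with mean $1/a(x)$. It then jumps by $hz$, where $z\sim\nu_x$ is independent of that time. The successive accepted states $\tilde X_j$ form a reversible chain with invariant law $\tilde\Pi(dx)\propto a(x)\Pi(dx)$; see Douc and Robert (2011).

For $z,G\in\mathbb R^d$, consider the ellipse $\Gamma(\theta)=z\cos\theta+G\sin\theta$. Define the *stirring map* $T_x(z,G)=\Gamma(\omega)$, where $\omega\in(0,2\pi)$ solves
$$\int_0^\omega w_x(\Gamma(\theta))\,d\theta=\frac14\int_0^{2\pi}w_x(\Gamma(\theta))\,d\theta. \tag{2.1}$$
Moving along such ellipses is the idea of Murray, Adams and MacKay (2010). Shifting the value of a distribution function is also a known device; see Neal (2012). The quarter turn is chosen because, when $w_x$ is constant, $T_x(z,G)=G$ and $z$ is forgotten.

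Let $J=\lceil\log d\rceil$. One input $\xi$ consists of independent variables $U_i\sim\mathcal U(0,1)$ and $Z_i\sim\gamma$ for $i\ge1$, and $G_1,\dots,G_J\sim\gamma$. From the state $x$, proceed as follows.

1. Let $N(x,\xi)=\min\{i:U_i\le w_x(Z_i)\}$ and $z_0=Z_{N(x,\xi)}$.
2. For $l=1,\dots,J$, let $z_l=T_x(z_{l-1},G_l)$.
3. Hold $x$ for $N(x,\xi)$ iterations, then move to $F(x,\xi)=x+hz_J$.

Given i.i.d. inputs $\xi_j$, write $\tilde X_j=F(\tilde X_{j-1},\xi_j)$ and $N_j=N(\tilde X_{j-1},\xi_j)$. The construction uses $V$ only at the proposed points and on $J$ ellipses. It needs no knowledge of $m$, $M$ or the mode.

**Theorem 2.1.** *Assume (A1) and (A2).*

(i) *Repeating each $\tilde X_{j-1}$ exactly $N_j$ times produces an RWM chain with step $h$.*

*Moreover, there is $\ell_0=\ell_0(m,M)\in(0,1)$ such that the following hold for $0<\ell\le\ell_0$ and $d\ge d_0(m,M,\ell)$. The constants $C,c>0$ depend only on $m,M,\ell$.*

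(ii) *For all $x,x'\in S$,*
$$\mathbb E|F(x,\xi)-F(x',\xi)|\le(1-mh^2/4)\,|x-x'|. \tag{2.2}$$
*Two copies that share their inputs, and whose starting points each have law $\tilde\Pi$, satisfy*
$$\mathbb E|\tilde X_j-\tilde X_j'|\le C\sqrt d\,e^{-mh^2j/4}+Ce^{-cd}. \tag{2.3}$$

(iii) *From any two starting points in $\mathbb R^d$, almost surely*
$$\limsup_{j\to\infty}j^{-1}\log|\tilde X_j-\tilde X_j'|\le-mh^2/8.$$

(iv) *For any coding of the accepted moves, the left side of (2.2) is at least $(1-Ch^2)|x-x'|$.*

*Proof.* Deferred to Section 4.

### 2.2. Application to control variates

From now on, asymptotic variances refer to stationary chains, with inputs indexed by $\mathbb Z$. After $L$ accepted moves the RWM chain has run for $n=N_1+\dots+N_L$ iterations. For a centered, square-integrable function $u$ of $k$ inputs, set
$$\hat\mu_u=\frac1n\sum_{j=1}^L\big\{N_jf(\tilde X_{j-1})-u(\xi_{j-k+1},\dots,\xi_j)\big\}.$$
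The choice $u=0$ gives $\hat\mu_0$. We call $k$ the *memory* of the control variate.

Write $v(\hat\mu)$ for the variance of the normal limit of $\sqrt n\,(\hat\mu-\Pi(f))$. If $f$ is vector-valued, $v$ is the sum of these variances over the coordinates. For $f(x)=x$, under (A1) and for $h\le1$,
$$v(\hat\mu_0)\ge3d^2/\ell^2; \tag{2.4}$$
this is checked in Section 4.

**Theorem 2.2.** *Under the conditions of Theorem 2.1 (ii), the following hold.*

(i) *For every $f\in L^2(\Pi)$ there are control variates $u_k$ of memory $k$ such that $v(\hat\mu_{u_k})\to0$ as $k\to\infty$.*

(ii) *If $f$ is real-valued and 1-Lipschitz and $1\le k\le d^2$, some $u$ of memory $k$ has*
$$v(\hat\mu_u)\le Cd^3e^{-ck/d}.$$

*Proof.* Deferred to Section 4.

The control variates in Theorem 2.2 are conditional expectations, so the theorem describes what is attainable. A computable control variate comes from the proposal of Pinto and Neal (2001), which is to run a second chain on a tractable approximation of the target. Let $V^*$ be a second potential whose distribution has a known mean $\mu^*$. Let $(\tilde X_j^*,N_j^*)$ be its stationary recoded chain, driven by the same inputs. Estimate the mean of $\Pi$ by
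$$\hat\mu_1=\frac1n\sum_{j=1}^L\big\{N_j\tilde X_{j-1}-N_j^*(\tilde X^*_{j-1}-\mu^*)\big\}.$$

**Theorem 2.3.** *Under the conditions of Theorem 2.1 (ii), let $V^*$ also satisfy (A1) and (A2). Suppose that $\sup_x\|\nabla^2V(x)-\nabla^2V^*(x)\|_{\rm op}\le\eta$, where $1/d\le\eta\le1/2$. Then, for $f(x)=x$,*
$$v(\hat\mu_1)\le C\eta\log(1/\eta)\;v(\hat\mu_0),$$
*where $C$ depends only on $m,M,\ell$.*

*Proof.* Deferred to Section 4.

**Remark 2.1.**

(i) The gain in Theorem 2.3 grows without bound as the approximation improves, uniformly in the dimension. Under the usual coding, the fixed point of Papp and Sherlock keeps two chains apart even when $V^*=V$ is standard normal.

(ii) Piponi, Hoffman and Sountsov (2020) use coupled control variates for Hamiltonian Monte Carlo, where the proposals themselves contract. Mijatović and Vogrinc (2017) construct control variates for the RWM algorithm on product targets. Theirs are functions of the state rather than of the inputs.

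### 2.3. Example: regression with a normal prior

Let $V(x)=\lambda|x|^2/2+\sum_i\psi_i(A_i\cdot x)$, where the $\psi_i$ are convex with uniformly bounded second and third derivatives. Logistic regression is of this form. If $A$ is the matrix with rows $A_i$, then
$$\|\nabla^2V(x)-\nabla^2V(y)\|_F\le\|A\|_{\rm op}^3\,\sup_i\|\psi_i'''\|_\infty\,|x-y|.$$
After centering and rescaling, (A1) and (A2) therefore hold with constants that depend only on $\lambda$, $\|A\|_{\rm op}$ and the derivative bounds. No product structure is needed. In Theorem 2.3 one may take $V^*$ to be the quadratic Taylor polynomial of $V$ at its mode, so that $\mu^*=0$. The bound is then informative when the Hessian varies little.

## 3. Variance Reduction on the Original Clock

### 3.1. An obstruction to contraction

Indexing the inputs by accepted moves is essential for (2.2).

**Proposition 3.1.** *Let $V(x)=|x|^2/2$ and $0<\ell\le1$. For large $d$ there are distinct $x,x'\in S$ such that every coupling of one RWM iteration from $x$ and $x'$ satisfies*
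$$\mathbb E|X_1-X_1'|\ge(1+c/\sqrt d)\,|x-x'|,\qquad c=c(\ell)>0.$$

*Proof.* Deferred to Section 4.

### 3.2. Arbitrary step sizes

Most of the variance can still be removed on the original clock. Let an input be $\xi=(U,Y,G)$, with independent $U\sim\mathcal U(0,1)$, $Y\sim N(0,1)$ and $G\sim\gamma$. Put $\hat b=\nabla V(x)/|\nabla V(x)|$, with an arbitrary unit vector at $x=0$. Run the usual accept-reject step with
$$Z=G+(Y-\hat b\cdot G)\,\hat b. \tag{3.1}$$
Since $Z\sim\gamma$, this is a coding of the RWM algorithm. It is the gradient common random numbers construction of Papp and Sherlock (2022).

Let $s^2=h^2\Pi(|\nabla V|^2)$ and $a_0=2\Phi(-s/2)$, where $\Phi$ is the standard normal distribution function. Let $\bar A_n$ be the indicator of $\{\log U_n\le-sY_n-s^2/2\}$, and define
$$\bar X_n=\bar X_{n-1}-\tfrac12a_0h^2\nabla V(\bar X_{n-1})+h\bar A_nG_n. \tag{3.2}$$
The noise in (3.2) is a function of the inputs alone. It has mean zero and covariance $a_0h^2I$. On this clock, $\hat\mu_u$ denotes the average of $f(X_i)-u(\xi_{i-k+1},\dots,\xi_i)$.

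**Theorem 3.1.** *Assume only (A1). Let $\ell>0$ be arbitrary, $d\ge d_0(m,\ell)$ and $X_0\sim\Pi$. Under the coding (3.1), the following hold with constants depending only on $m$ and $\ell$.*

(i) *For all $n$,*
$$\mathbb E|X_n-\bar X_n|^2\le e^{-cn/d}\,\mathbb E|X_0-\bar X_0|^2+C\sqrt d.$$

(ii) *For $f(x)=x$, some control variate of memory at most $Cd\log d$ has*
$$v(\hat\mu_u)\le Cd^{-1/2}\log d\;v(\hat\mu_0).$$

*Proof.* Deferred to Section 4.

**Remark 3.1.** The recursion (3.2) is an Euler scheme for the Langevin diffusion, run at the speed found by Roberts, Gelman and Gilks (1997). Since $\mathbb E|X_n|^2\ge d$, part (i) is a pathwise version of their limit, in mean square over the coordinates and uniform in time. It requires neither a product target nor conditions on the dependence structure such as those of Yang, Roberts and Rosenthal (2020).

## 4. Proofs of the Results

We write $\|\cdot\|_p$ for the $L^p$ norm and take $d$ large. Up to and including (4.9), constants depend only on $m$, $M$ and any indicated moment order. Afterwards they may also depend on $\ell$. We begin with four facts.

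*Concentration.* Under (A1), $\mathrm{Var}_\Pi(\phi)\le m^{-1}\Pi(|\nabla\phi|^2)$, and 1-Lipschitz functions are sub-Gaussian with parameter $1/m$ (Bakry, Gentil and Ledoux (2014)). Integration by parts gives $\Pi(x\cdot\nabla V)=d$, so $d\le\Pi(|x|^2)\le d/m$. Hence the integral over $S^c$ of any fixed power of $1+|x|$ is at most $Ce^{-cd}$. Let $B=\{|x|\le2\sqrt{d/m}\}$.

*Expansion.* With $b=h\nabla V(x)$,
$$V(x+hz)-V(x)=b\cdot z+R(z),\qquad0\le R(z)\le h^2|z|^2/2,\qquad|\nabla R(z)|\le h^2|z|. \tag{4.1}$$
On $B$ we have $|b|\le C\ell$. Restricting to $b\cdot z\le0$ and using Jensen's inequality gives $a(x)\ge e^{-\ell^2/2}/2$ everywhere. For $\ell\le1$ it follows that $a\ge1/4$, $\nu_x\le4\gamma$ and $\tilde\Pi\le4\Pi$.

*Spectral gap.* Let $K$ be the RWM operator and $\tilde K$ the operator of the accepted moves. Andrieu, Lee, Power and Wang (2024) show under (A1) that $K$ has right spectral gap at least $c_0mh^2e^{-2\ell^2}$, with $c_0>0$ absolute. The same bound holds for $\tilde K$. Indeed, its Dirichlet form is that of $K$ divided by $\Pi(a)$, while $\mathrm{Var}_{\tilde\Pi}\le\mathrm{Var}_\Pi/\Pi(a)$. Both operators are positive, because $\min(e^{-V(x)},e^{-V(y)})e^{-|x-y|^2/(2h^2)}$ is a product of positive definite kernels. Both therefore contract centered functions in $L^2$ by the factor $1-c_0mh^2e^{-2\ell^2}$.

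*Variances.* Let $\mathcal F_0$ be generated by the states and inputs up to time $0$. Let $(\varepsilon_j)$ be stationary, ergodic, adapted and centered. If the series below converges, then $L^{-1/2}\sum_{j\le L}\varepsilon_j$ is asymptotically normal (Gordin (1969)). Summing covariances, its limiting variance is at most
$$2\|\varepsilon_0\|_2\sum_{i\ge0}\|\mathbb E(\varepsilon_i|\mathcal F_0)\|_2. \tag{4.2}$$
Since $n\ge L$ and $n/L$ converges almost surely, the same bound applies when we normalize by $\sqrt n$.

**Proof of (2.4).** By Anscombe's theorem, $v(\hat\mu_0)$ is the usual asymptotic variance of the RWM chain. For a centered coordinate $f$, this is
$$2\langle f,(I-K)^{-1}f\rangle-\|f\|_2^2\ge\frac{2\|f\|_2^4}{\langle f,(I-K)f\rangle}-\|f\|_2^2.$$
The denominator is at most $h^2/2$, and $\|f\|_2^2\ge1$ by the Cramér-Rao inequality. Each coordinate thus contributes at least $3/h^2$.

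**Proof of Theorem 2.1 (i).** In step 1, $N$ is geometric with mean $1/a(x)$, and $z_0\sim\nu_x$ is independent of $N$. It suffices to show that $T_x$ maps $\nu_x\otimes\gamma$ to $\nu_x$.

The rotations $(z,G)\mapsto(\Gamma(\theta),\Gamma'(\theta))$ preserve $\gamma\otimes\gamma$. For bounded $\phi$, with expectations taken under $\gamma\otimes\gamma$, this gives
$$\mathbb E\,w_x(z)\phi(T_x(z,G))=\mathbb E\,\frac1{2\pi}\int_0^{2\pi}w_x(\Gamma(\theta))\,\phi(\Gamma(\sigma(\theta)))\,d\theta.$$
Here $\sigma(\theta)$ is reached from $\theta$ by advancing through one quarter of the mass of $w_x(\Gamma(\theta))d\theta$. The map $\sigma$ preserves this measure, being a rotation in the coordinate given by its distribution function. We may therefore replace $\sigma(\theta)$ by $\theta$, and the right side becomes $\gamma(w_x\phi)$. $\square$

We prove the contraction for two potentials at once. Let $\ell\le1$. Let $V$ and $V^*$ satisfy (A1) and (A2), with Hessians differing by at most $\eta$ in operator norm. The case $\eta=0$ gives Theorem 2.1. Fix $x,x^*$, and assume that either $\eta=0$ or $x,x^*\in B$. Put
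$$\delta=x^*-x,\qquad r=|\delta|,\qquad r_0=\eta\sqrt d,\qquad\varrho=(r^2+r_0^2)^{1/2}.$$
For $0\le t\le1$ let $x_t=x+t\delta$ and $V_t=V+t(V^*-V)$. Each $V_t$ satisfies (A1) and (A2). Objects built from $(x_t,V_t)$ carry the index $t$. In particular, let $H_t=\nabla^2V_t(x_t)$ and
$$g_t(z)=\frac d{dt}\{V_t(x_t+hz)-V_t(x_t)\}.$$

**Lemma 4.1.** *For $p\ge2$, in $L^p(\gamma)$,*
$$\|g_t-h\,\delta\cdot H_tz\|_p\le C_ph(\ell r+r_0).$$
*Consequently $\|g_t\|_p\le C_ph\varrho$ and $\|w_1-w_0\|_2\le Ch\varrho$.*

**Proof.** With $E=V^*-V$,
$$g_t(z)=\delta\cdot\{\nabla V_t(x_t+hz)-\nabla V_t(x_t)\}+\{E(x_t+hz)-E(x_t)\}.$$
The second term is bounded by $h|\nabla E(x_t)\cdot z|+\eta h^2|z|^2/2$. Since $|\nabla E(x_t)|\le\eta|x_t|\le Cr_0$, its norm is at most $C_phr_0$.

Let $q(z)$ be the first term minus $h\,\delta\cdot H_tz$. By (A2), $|\nabla q(z)|\le Mh^2r|z|$. The Gaussian inequality $\|q-\gamma(q)\|_p\le C_p\|\nabla q\|_p$ (Pisier (1986)) bounds the fluctuation of $q$ by $C_ph\ell r$. Its mean $\gamma(q)$ is the derivative at $x_t$, along $\delta$, of
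$$y\mapsto\mathbb EV_t(y+hZ)-V_t(y)=\frac12\int_0^{h^2}\mathbb E\,\Delta V_t(y+\sqrt\tau Z)\,d\tau. \tag{4.3}$$
By (A2) the Laplacian $\Delta V_t$ is $M\sqrt d$-Lipschitz, so $|\gamma(q)|\le Mh\ell r/2$.

The last assertion follows because $|dw_t/dt|\le|g_t|$. $\square$

**Lemma 4.2.** *The mean $\bar z_t$ of $\nu_t$ satisfies $|\bar z_1-\bar z_0|\le Ch\varrho$. If $x,x^*\in S$, then*
$$\delta\cdot(\bar z_1-\bar z_0)\le h\{(-m/2+C\sqrt\ell)\,r^2+Crr_0\}.$$

**Proof.** Let $O_t=\{z:V_t(x_t+hz)>V_t(x_t)\}$. Its boundary is $\gamma$-null, so dominated convergence gives
$$d\bar z_t/dt=-\mathrm{Cov}_{\nu_t}(z,g_t\mathbf 1_{O_t}).$$
Testing against unit vectors and using $\nu_t\le4\gamma$ gives the first assertion.

Now let $x,x^*\in S$, so that $x_t\in B$. By (4.1), $\|w_t/a_t-1\|_2\le C\ell$ in $L^2(\gamma)$. Replacing $\nu_t$ by $\gamma$ and applying Lemma 4.1,
$$\mathrm{Cov}_{\nu_t}(\delta\cdot z,g_t\mathbf 1_{O_t})=h\int_{O_t}(\delta\cdot z)(\delta\cdot H_tz)\,\gamma(dz)+O\big(hr(\ell r+r_0)\big).$$
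The set $O_t$ contains the half-space $\{b_t\cdot z>0\}$. By symmetry, the integral over this half-space is $\delta\cdot H_t\delta/2\ge mr^2/2$.

The rest of $O_t$ lies in $\{|b_t\cdot z|\le h^2|z|^2/2\}$. Under $\gamma$, each coordinate of $z/|z|$ has density at most $C\sqrt d$ and is independent of $|z|$. Also $|b_t|\ge hm|x_t|$. This set therefore has measure at most $C\ell^2/|b_t|\le C\ell\sqrt d/|x_t|$. By the Cauchy-Schwarz inequality, it contributes at most $Cr^2(\ell\sqrt d/|x_t|)^{1/2}$ in absolute value. Finally,
$$\int_0^1|x_t|^{-1/2}dt\le\int_0^1\big||x|-tr\big|^{-1/2}dt\le3|x|^{-1/2}\le Cd^{-1/4}.$$
Integration over $t$ completes the proof. $\square$

Let $\Psi_t(z_0)$ denote the output $z_J$ of step 2 at $(x_t,V_t)$. The next lemma says that stirring is insensitive to the state and forgets its starting value.

**Lemma 4.3.** *Let $Z,Z'\sim\gamma$ be independent of each other and of $G_1,\dots,G_J$. If $\ell\le\ell_0(m,M)$ and $x,x^*\in B$, then*
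$$\|\Psi_1(Z)-\Psi_0(Z)\|_2\le C\ell\varrho,\qquad\|\Psi_1(Z)-\Psi_1(Z')\|_2\le C/\sqrt d.$$
*If $\eta=0$ and $x,x^*$ are arbitrary, the two norms are at most $re^{CJ^2\beta}$ and $e^{CJ^2\beta}$, where $\beta=1+h^2|x|^2+h^2|x^*|^2$.*

**Proof.** *Step 1: differentiating one stir.* Fix $t$ and drop it from the notation. Let $\hat b=b/|b|$, with any unit vector if $b=0$. Introduce the norm
$$[\![D]\!]=|\hat b\cdot D|+|D|/\sqrt d.$$
For the $l$th stir, put $y_{l-1}=\hat b\cdot z_{l-1}$ and $y_l'=\hat b\cdot G_l$, and
$$\Xi_l=1+[\![z_{l-1}]\!]+[\![G_l]\!],\qquad\Lambda_l=\Xi_l^2\exp\big\{|b|(|y_{l-1}|+|y_l'|)+h^2(|z_{l-1}|^2+|G_l|^2)/2\big\}.$$
Let $\kappa=|b|+\ell$. Along the $l$th ellipse, (4.1) gives
$$[\![\Gamma]\!],[\![\Gamma']\!]\le\Xi_l,\qquad1-w\le\kappa\Xi_l^2,\qquad\Xi_l^2/w\le\Lambda_l.$$
In particular (2.1) implies $|\cos\omega|\le|\omega-\pi/2|\le C\kappa\Xi_l^2$.

Since $w$ is positive and locally Lipschitz, so is $\omega$ as a function of $t$ and $z_{l-1}$. We may therefore differentiate almost everywhere along a path, holding the $G_l$ fixed. Suppose that $t$ moves at unit speed and $z_{l-1}$ has velocity $D_{l-1}$. At a fixed angle,
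$$|\dot w|\le\kappa\Xi_l[\![D_{l-1}]\!]+|g(\Gamma(\theta))|.$$
Differentiating (2.1) gives $|\dot\omega|\le w(\Gamma(\omega))^{-1}\int_0^{2\pi}|\dot w|\,d\theta$. The velocity of $z_l$ is $D_l=D_{l-1}\cos\omega+\Gamma'(\omega)\dot\omega$. Hence
$$[\![D_l]\!]\le C\Lambda_l\big(\kappa[\![D_{l-1}]\!]+Q_l\big),\qquad Q_l=\int_0^{2\pi}|g(\Gamma(\theta))|\,d\theta. \tag{4.4}$$
If $t$ is held fixed, (4.4) holds with $Q_l=0$.

*Step 2: moments of products.* Assume for now that $z_0\sim\nu$. By Theorem 2.1 (i), each pair $(z_{l-1},G_l)$ has law $\nu\otimes\gamma\le4\gamma\otimes\gamma$. Lemma 4.1 gives $\|Q_l\|_8\le Ch\varrho$. Normal moment bounds give $\|\Lambda_l\|_p\le e^{Cp(1+|b|^2)}$ for $1\le p\le16J$. By Hölder's inequality, for $1\le i\le J$,
$$\Big\|\prod_{l=i}^J\Lambda_l\Big\|_{16}\le e^{CJ^2(1+|b|^2)}. \tag{4.5}$$
For $x_t\in B$ and $\ell\le0.1$ we claim the stronger bound
$$\Big\|\prod_{l=i}^J\Lambda_l\Big\|_8\le C^{J-i+1}. \tag{4.6}$$

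Let $\Omega$ be the event that all the $z_l$ and $G_l$ have norm at most $2\sqrt d$. Then $\mathbb P(\Omega^c)\le8(J+1)e^{-d/2}$. By (4.5), the contribution of $\Omega^c$ to (4.6) is at most $1$. We next show that on $\Omega$,
$$|y_l|\le0.81|y_{l-1}|+101|y_l'|. \tag{4.7}$$
We always have $|y_l|\le(y_{l-1}^2+y_l'^2)^{1/2}$. This proves (4.7) unless $|y_l'|<|y_{l-1}|/100$. In that case
$$\hat b\cdot\Gamma(\theta)=\pm(y_{l-1}^2+y_l'^2)^{1/2}\cos(\theta-\theta_1),\qquad|\theta_1|\le0.01.$$
Let $P$ be the probability on the circle with density proportional to $\min(1,e^{-b\cdot\Gamma(\theta)})$. This function equals $1$ on half of the circle, so $P$ has density at most $1/\pi$. By symmetry, $P[\theta_1,\theta_1+\pi]=1/2$.

On $\Omega$ we have $0\le R(\Gamma)\le4\ell^2$. Thus (2.1) places $P[0,\omega]$ within a factor $e^{4\ell^2}$ of $1/4$, and so $P[\theta_1,\omega]\in[0.2,0.3]$. The density bound now forces $\omega-\theta_1\in[\pi/5,4\pi/5]$. Since $\cos(\pi/5)<0.81$, (4.7) follows.

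On $\Omega$ we also have $\Lambda_l\le C\exp\{C(|y_{l-1}|+|y_l'|)\}$. Summing (4.7),
$$\prod_{l=i}^J\Lambda_l\le C^{J-i+1}\exp\Big\{C|y_{i-1}|+C\sum_{l=i}^J|y_l'|\Big\}.$$
The variables in this exponent are independent. The $y_l'$ are standard normal, and the law of $y_{i-1}$ is at most four times the standard normal law. This proves (4.6).

*Step 3: iteration.* On $B$ we have $\kappa\le C\ell$. Choose $\ell_0$ so that $\kappa$, multiplied by the constants in (4.4) and (4.6), is at most $e^{-1}$. If $D_0=0$ and $t$ varies, iterating (4.4) gives
$$\|[\![D_J]\!]\|_4\le C\sum_{i=1}^Je^{-(J-i)}\|Q_i\|_8\le Ch\varrho.$$
If $t$ is fixed and $D_0\sim\gamma$ is independent of the other variables, it gives
$$\|[\![D_J]\!]\|_4\le Ce^{-J}\le C/d.$$

These bounds assume $z_0\sim\nu$. By (4.1), $\|a/w\|_{L^2(\nu)}\le Ce^{C|b|^2}$. The Cauchy-Schwarz inequality therefore turns them into $L^2$ bounds of the same order when $z_0\sim\gamma$.

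Now use $|D_J|\le\sqrt d\,[\![D_J]\!]$. Integrating the first bound over $t\in[0,1]$ proves the first inequality of the lemma. For the second, integrate along $z_0=Z\cos\tau+Z'\sin\tau$ for $0\le\tau\le\pi/2$. On this path, position and velocity are independent with law $\gamma$.

For arbitrary $x,x^*$ and $\eta=0$, repeat this step with (4.5) in place of (4.6), and use $\sqrt d\le e^J$. $\square$

**Proof of Theorem 2.1 (ii)-(iv).** Run the coding at $(x,V)$ and at $(x^*,V^*)$ with the same input. Let $N,z_0$ and $N^*,z_0^*$ be the results of step 1.

Consider the first proposal that at least one chain accepts. If the first chain alone accepts it, this contributes at most $4|w_1-w_0|$ to the $\gamma$-density of $z_0$. The second chain alone accepts it with probability at most $4\|w_1-w_0\|_1$, and then $z_0$ has conditional law $\nu_0\le4\gamma$. Hence the law of $z_0$, restricted to $\{N\ne N^*\}$, has a $\gamma$-density whose $L^2$ norm is at most
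$$20\|w_1-w_0\|_2\le Ch\varrho. \tag{4.8}$$
The same holds for $z_0^*$. In particular $\mathbb P(N\ne N^*)\le Ch\varrho$.

The new difference between the chains is $\delta_+=\delta+\Delta_1+\Delta_2$, where
$$\Delta_1=h\{\Psi_1(z_0)-\Psi_0(z_0)\},\qquad\Delta_2=h\{\Psi_1(z_0^*)-\Psi_1(z_0)\}.$$
Let $x,x^*\in S$. By Lemma 4.3 and $\nu_0\le4\gamma$, we have $\mathbb E|\Delta_1|^2\le C\ell^2h^2\varrho^2$.

The term $\Delta_2$ vanishes when $N=N^*$. On the complementary event, compare both $\Psi_1(z_0)$ and $\Psi_1(z_0^*)$ with $\Psi_1(Z')$, for an independent $Z'\sim\gamma$. The Cauchy-Schwarz inequality, (4.8) and Lemma 4.3 then give $\mathbb E|\Delta_2|\le Ch^2\varrho/\sqrt d$.

Put $\varrho_+=(|\delta_+|^2+r_0^2)^{1/2}$. Concavity of the square root, followed by the triangle inequality for $\Delta_2$, gives
$$\varrho_+\le\varrho+\frac{\delta\cdot(\Delta_1+\Delta_2)}\varrho+\frac{|\Delta_1|^2}{2\varrho}+2|\Delta_2|.$$
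Each chain has the correct transition law, so $\mathbb E(\Delta_1+\Delta_2)=h(\bar z_1-\bar z_0)$. Apply Lemma 4.2, with $r^2=\varrho^2-r_0^2$ and $r_0\le\varrho$, to obtain
$$\mathbb E\varrho_+\le\varrho\big\{1+h^2(-m/2+C\sqrt\ell+Cd^{-1/2})\big\}+Ch^2r_0\le(1-mh^2/4)\varrho+Ch^2r_0. \tag{4.9}$$
The last step holds for small $\ell_0$ and large $d$. Taking $\eta=0$ gives (2.2).

If both copies have law $\tilde\Pi$, the event that either lies outside $S$ contributes at most $Ce^{-cd}$ to the next mean distance. Iterating (2.2) gives (2.3).

For (iii), take $\eta=0$ and use the last part of Lemma 4.3 in the bounds for $\Delta_1$ and $\Delta_2$. This gives $\mathbb E|\delta_+|\le re^{CJ^2\beta}$ for all pairs. Together with (2.2), it yields
$$\mathbb E|\delta_+|\le r\exp\{-mh^2/4+\chi(x)+\chi(x^*)\},\qquad\chi(x)=CJ^2(1+h^2|x|^2)\mathbf 1_{S^c}(x).$$
It follows that
$$|\tilde X_j-\tilde X_j'|\,\exp\Big\{jmh^2/4-\sum_{i<j}\big(\chi(\tilde X_i)+\chi(\tilde X_i')\big)\Big\}$$
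is a nonnegative supermartingale, so it is almost surely bounded. The accepted chain has a positive transition density, so the ergodic theorem holds from every starting point. For large $d$ we have $\tilde\Pi(\chi)\le CJ^2e^{-cd}\le mh^2/16$. This proves (iii).

For (iv), any coding satisfies $\mathbb E|\delta_+|\ge|\delta+h(\bar z_1-\bar z_0)|$. Lemma 4.2 bounds this below by $(1-Ch^2)r$. $\square$

**Proof of Theorem 2.2.** Assume $\Pi(f)=0$ and put $\phi_j=N_jf(\tilde X_{j-1})$. These variables are centered and square-integrable.

Two copies started from independent draws of $\tilde\Pi$ are conditionally i.i.d. given the inputs. By Theorem 2.1 (iii) and uniform integrability, their distance tends to zero in $L^2$. Thus the conditional variance of $\tilde X_0$ given the last $k$ inputs tends to zero. The stationary state $\tilde X_0$ is therefore a function of $(\xi_j)_{j\le0}$.

(i) By the spectral gap there is $g\in L^2(\tilde\Pi)$ with $g-\tilde Kg=f/a$. Then
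$$D_j=\phi_j+g(\tilde X_j)-g(\tilde X_{j-1})$$
is a stationary martingale difference sequence. Let $u_k(\xi_{j-k+1},\dots,\xi_j)$ be the conditional expectation of $D_j$ given these $k$ inputs. This is again a martingale difference sequence, because $\mathbb E(D_j|\xi_i,\,i<j)=0$ and the inputs are independent. The martingale central limit theorem gives $v(\hat\mu_{u_k})\le\mathbb E(D_j-u_k)^2$. This tends to zero, since $D_j$ is a function of the inputs up to time $j$.

(ii) Let $u$ be the conditional expectation of $\phi_j$ given the last $k$ inputs, and let $\varepsilon_j=\phi_j-u$. Then $2\|\varepsilon_0\|_2^2=\mathbb E(\phi_k-\phi_k')^2$ for the two copies above.

The holding times and $f(\tilde X_j)$ have moments of every order bounded uniformly in $d$. Write
$$\phi_k-\phi_k'=N_k\{f(\tilde X_{k-1})-f(\tilde X_{k-1}')\}+(N_k-N_k')f(\tilde X_{k-1}').$$
Hölder's inequality, (4.8) and (2.3) give, for $k\le d^2$,
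$$\|\varepsilon_0\|_2^2\le C\big(\mathbb E|\tilde X_{k-1}-\tilde X_{k-1}'|\big)^{1/2}\le Cd^{1/4}e^{-ck/d}.$$
For $i\ge k$ the control variate at time $i$ is independent of $\mathcal F_0$. Hence
$$\|\mathbb E(\varepsilon_i|\mathcal F_0)\|_2=\|\tilde K^{i-1}(f/a)\|_2\le Ce^{-ci/d}.$$
By (4.2), $v(\hat\mu_u)\le2k\|\varepsilon_0\|_2^2+Cd\|\varepsilon_0\|_2\le Cd^3e^{-ck/d}$. $\square$

**Proof of Theorem 2.3.** By the previous proof, both stationary chains are functions of the past inputs, so they are jointly stationary and ergodic. Let $r=|\tilde X_0-\tilde X_0^*|$. Take expectations in (4.9), adding the exponentially small contribution from outside $S$. Stationarity and $\eta\ge1/d$ give $\mathbb Er\le C\eta\sqrt d$. Since $r\le C\sqrt d$ when both states lie in $S$, also $\mathbb Er^2\le C\eta d$.

Let $\mu$ be the mean of $\Pi$, and let $\Pi^*$ be the second target. The transport and logarithmic Sobolev inequalities for $\Pi$ (Bakry, Gentil and Ledoux (2014)) give
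$$|\mu-\mu^*|\le m^{-1}\|\nabla V-\nabla V^*\|_{L^2(\Pi^*)}\le C\eta\sqrt d.$$
Given $N\ne N^*$, the difference $|N-N^*|$ is geometric with mean at most $4$. For states in $S$, (4.8) therefore gives $\mathbb E(N-N^*)^2\le Ch\varrho$. Put
$$\varepsilon_j=N_j(\tilde X_{j-1}-\mu)-N_j^*(\tilde X_{j-1}^*-\mu^*).$$
The preceding estimates show that
$$\|\varepsilon_0\|_2^2\le C\mathbb Er^2+C|\mu-\mu^*|^2+Cdh(\mathbb Er+r_0)+Ce^{-cd}\le C\eta d.$$
Applying the spectral gap to each chain separately,
$$\|\mathbb E(\varepsilon_i|\mathcal F_0)\|_2\le C\sqrt d\,\min(\sqrt\eta,e^{-ci/d}).$$
Since $\hat\mu_1-\mu=n^{-1}\sum_j\varepsilon_j$, (4.2) gives $v(\hat\mu_1)\le Cd^2\eta\log(1/\eta)$. Now use (2.4). $\square$

**Proof of Proposition 3.1.** Fix a unit vector $e$. Take $x=\sqrt d\,e$ and $x'=x+re$, with $r=\ell/10$. Write $\alpha(w)=\min(1,e^w)$. Then
$$a(y)=\mathbb E\,\alpha(-h|y|\,e\cdot Z-h^2|Z|^2/2).$$
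Uniformly on $[x,x']$, its derivative with respect to $h|y|$ tends to $\ell\Phi(-\ell/2)-\Phi'(\ell/2)$. This limit is negative for $\ell\le1$, so $a(x)-a(x')\ge chr$.

Let $\delta_+=X_1'-X_1$. By Lemma 4.1, the mean increment $h\int zw_y(z)\gamma(dz)$ is $Ch^2$-Lipschitz in $y$. Hence $\mathbb E\,e\cdot\delta_+\ge(1-Ch^2)r$.

In any coupling, the first chain moves while the second stays with probability at least $chr$. Outside an event of probability $Ce^{-cd}$, such a move has length at least $0.9\ell$, and its component along $e$ is at most $\ell/10$ in absolute value. Then $|\delta_+|-e\cdot\delta_+\ge\ell/2$. This difference is always nonnegative, so
$$\mathbb E|\delta_+|\ge(1-Ch^2)r+(\ell/2)(chr-Ce^{-cd}).$$
The result follows for large $d$. $\square$

**Proof of Theorem 3.1.** Let $x\sim\Pi$ and define $Z$ by (3.1). The log acceptance ratio is $W=-|b|Y-R(Z)$. Put $\bar W=-sY-s^2/2$. Integration by parts gives $\Pi(|\nabla V|^2)=\Pi(\Delta V)$, so $m\ell^2\le s^2\le\ell^2$. We first show that
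$$\mathbb E|W-\bar W|\le C/\sqrt d. \tag{4.10}$$

The Poincaré inequality gives $\mathbb E(|b|-s)^2\le2h^2\mathrm{Var}_\Pi(|\nabla V|)\le2h^2/m$. Its Gaussian version and (4.1) give $\mathrm{Var}(R(Z)|x)\le h^4d$. It remains to compare $\mathbb E(R(Z)|x)$ with $s^2/2$.

Let $\psi=\Delta V-\Pi(\Delta V)$. By Bochner's identity,
$$\Pi\big((\Delta V-|\nabla V|^2)^2\big)=\Pi\big(\|\nabla^2V\|_F^2+\nabla V\cdot\nabla^2V\,\nabla V\big)\le2d.$$
Also $\mathrm{Var}_\Pi(|\nabla V|^2)\le4d/m$. Thus $\|\psi\|_{L^2(\Pi)}\le C\sqrt d$.

For $\tau\le h^2$, convexity bounds the density of $x+\sqrt\tau Z$ with respect to $\Pi$ by $e^{h^2|\nabla V|^2/2}$. By concentration, this function has bounded $L^2(\Pi)$ norm for large $d$. The identity (4.3) and the Cauchy-Schwarz inequality give
$$\mathbb E\big|\mathbb E(R(Z)|x)-s^2/2\big|\le Ch^2\sqrt d.$$
This proves (4.10).

Let $A$ be the acceptance indicator. Gaussian integration by parts gives
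$$\mathbb E(hAZ|x)=-h^2\,\mathbb E\{\alpha'(W)\nabla V(x+hZ)|x\},\qquad\alpha'(w)=e^w\mathbf 1_{\{w<0\}}.$$
We have $\mathbb E\alpha'(\bar W)=a_0/2$. Let $q(x)=\mathbb E(|W-\bar W|\,|\,x)$. The density of $\bar W$ is bounded, so splitting according to whether $|\bar W|\le\sqrt{q(x)}$ gives
$$|\mathbb E(\alpha'(W)|x)-a_0/2|^2\le C\min\{1,q(x)\}.$$
Since $\mathbb E|\nabla V(x+hZ)-\nabla V(x)|\le\ell$, we may write
$$\mathbb E(hAZ|x)=-\tfrac12a_0h^2\nabla V(x)+h^2\epsilon(x),\qquad|\epsilon(x)|^2\le C+C|x|^2\min\{1,q(x)\}.$$
Concentration and (4.10) give $\Pi(|\epsilon|^2)\le C\sqrt d$.

Next let $\zeta=h\{AZ-\bar AG-\mathbb E(AZ|x)\}$, which is centered given $x$. By (4.10), $\mathbb P(A\ne\bar A)\le C/\sqrt d$. Splitting according to whether $|G|\le2\sqrt d$,
$$\mathbb E|\zeta|^2\le2h^2\,\mathbb E(|A-\bar A|\,|G|^2)+2h^2\,\mathbb E(Y-\hat b\cdot G)^2\le Ch^2\sqrt d.$$

With $\lambda=a_0h^2/2\le1$, the map $y\mapsto y-\lambda\nabla V(y)$ is $(1-\lambda m)$-Lipschitz. Subtracting (3.2) from the RWM recursion and using Young's inequality,
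$$\mathbb E|X_{n+1}-\bar X_{n+1}|^2\le(1-\lambda m)\,\mathbb E|X_n-\bar X_n|^2+\frac{h^4\Pi(|\epsilon|^2)}{\lambda m}+\mathbb E|\zeta|^2.$$
The last two terms are at most $Ch^2\sqrt d$, and $a_0\ge2\Phi(-\ell/2)$. Iteration proves (i).

For (ii), let $u$ be the conditional expectation of $X_j-\Pi(f)$ given the last $k$ inputs. Put $\varepsilon_j=X_j-\Pi(f)-u$. When $\bar X_0=0$, the point $\bar X_k$ is a function of $k$ inputs. Hence (i) gives $\|\varepsilon_0\|_2^2\le Cde^{-ck/d}+C\sqrt d$. For $i\ge k$, the spectral gap gives $\|\mathbb E(\varepsilon_i|\mathcal F_0)\|_2\le C\sqrt d\,e^{-ci/d}$.

Take $k=\lceil C_1d\log d\rceil$ with $C_1$ large. Then (4.2) gives $v(\hat\mu_u)\le Cd^{3/2}\log d$, and (2.4) completes the proof. $\square$
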